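\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\tsum}{{\textstyle\sum}}

\title{Linear isometries, separation and the geometry conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Simons's theorem on the fixed points of a projection composed with an isometric $m$th root of the identity, and hence of the {\em geometry conjecture} on cycles of projections. The vector that describes the fixed points is found as a common point of two closed convex sets, by one application of the separation theorem. No minimax theorem, fixed point theorem or result on maximal monotonicity is used, and the description holds for every linear isometry of a Hilbert space.
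\end{abstract}

\section{Introduction}\label{Intro}
Let $C_1,\dots,C_m$ ($m \ge 2$) be nonempty closed convex sets in a real Hilbert space $H$, with nearest point maps $P_1,\dots,P_m$. A {\em cycle} is a point $z \in H^m$ with $z_1 = P_1z_m$ and $z_k = P_kz_{k-1}$ for $2 \le k \le m$. The {\em geometry conjecture} of Bauschke, Borwein and Lewis, \cite[Conjecture 5.1.6]{BBL}, asks for vectors $v_1,\dots,v_m \in H$ with sum $0$ such that
\begin{equation}\label{GC}
\{z_m\colon\ z \hbox{ is a cycle}\} = \bigcap_{k=1}^m\Big(C_k + \sum_{i=k}^{m-1}v_i\Big).
\end{equation}
Alwadani, Bauschke, Revalski and Wang settled it in \cite{ABRW}, using monotone operator theory to define the vectors $v_i$ whether or not there are any cycles. Simons, \cite[Lemma 6 and Theorem 7]{ROOTS}, shortened their argument and extended the result from the cyclic shift on $H^m$ to any linear isometry $R$ whose $m$th power is the identity. These proofs invert $R - I$ on a subspace, and then solve a variational inequality for the inverse. The proof given here replaces both steps by the observation that two particular convex sets cannot be separated.

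Section~\ref{ALGsec} records a small piece of algebra. It is needed only to put the result into the form in which Simons stated it.

The proof itself is in Section~\ref{HILsec}. Lemma~\ref{SepLem} is the separation argument, and Theorem~\ref{Main} deduces the description of the fixed points for an arbitrary linear isometry. Theorem~\ref{Simons} is Simons's theorem in full, including the existence of the vectors that appear in it.

In Section~\ref{Cycles}, we read off \eqref{GC} from Theorem~\ref{Main}.

In Section~\ref{Other}, we compare this proof with the earlier ones, and say which ingredients come from them.

Scalars are real throughout. Results in \cite{ABRW,ROOTS,TOUCH} are numbered as in the arXiv versions.

\section{The displacement operator}\label{ALGsec}
For a linear operator $R$ on a vector space $X$, we write $S := R - I_X$. When $R^m = I_X$, we follow \cite{ROOTS} in writing
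\begin{equation*}
A := \textstyle\frac1m\sum_{i=1}^mR^i \quad\hbox{and}\quad Y := \ker A.
\end{equation*}
(The next lemma is a weaker form of \cite[Lemma 1]{ROOTS}.)

\begin{lemma}\label{Alg}
If $R^m = I_X$ then $S(X) \subset Y \subset S(Y)$.
\end{lemma}
\begin{proof}
The first inclusion holds since $mAS = R^{m+1} - R = 0$. The polynomial $1 - \frac1m\sum_{i=1}^mt^i$ vanishes at $t = 1$, so $I_X - A = Sq(R)$ for some polynomial $q$. If $y \in Y$ then $y = Sq(R)y$ and $Aq(R)y = q(R)Ay = 0$.
\end{proof}

\section{Results for linear isometries}\label{HILsec}
Let $X$ be a Hilbert space and $R\colon X \to X$ be any linear isometry. Then,
\begin{equation}\label{Swap}
\hbox{for all } x,y \in X,\quad \bra{Sx}{y} = -\bra{Rx}{Sy},
\end{equation}
since both sides are equal to $\bra{Rx}{y} - \bra{x}{y}$. Taking $y = x$ and writing $Rx = Sx + x$, we see that,
\begin{equation}\label{Diag}
\hbox{for all } x \in X,\quad \bra{Sx}{x} = -\half\|Sx\|^2.
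\end{equation}
Fix a nonempty closed convex set $C \subset X$, with projection $P_C$ and support function $\sigma_C(y) := \sup_{c \in C}\bra{c}{y}$, and let
\begin{equation*}
B := \big\{y \in X\colon\ \sigma_C(y) \le -\half\|y\|^2\big\}.
\end{equation*}
This is the intersection of the balls $\{y\colon \|y + c\| \le \|c\|\}$ for $c \in C$. So $B$ is bounded, closed and convex, and $0 \in B$.

We shall use the following textbook form of the separation theorem. See \cite[Chapter 3]{BC}.

\begin{theorem}\label{Sep}
Let $E$ and $F$ be disjoint nonempty closed convex subsets of $X$, with $F$ bounded. Then there exist $u \in X$ and $\alpha \in \RR$ such that $\bra{x}{u} \le -\alpha < \bra{y}{u}$ for all $x \in E$ and $y \in F$.
\end{theorem}

(Indeed, $F - E$ is closed because $F$ is weakly compact, and its point $u \ne 0$ of least norm satisfies $\bra{y - x}{u} \ge \|u\|^2$ for all $x \in E$ and $y \in F$.)

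\begin{lemma}\label{SepLem}
$B \cap \overline{S(C)} \ne \emptyset$.
\end{lemma}
\begin{proof}
If not, Theorem~\ref{Sep} gives $u \in X$ and $\alpha \in \RR$ such that, with $w := S^*u = R^*u - u$,
\begin{equation}\label{Gap}
\hbox{for all } y \in B,\quad \sigma_C(w) \le -\alpha < \bra{y}{u}.
\end{equation}
The choice $y = 0$ shows that $\alpha > 0$, and so $w \ne 0$. After multiplying $u$, $w$ and $\alpha$ by $2\alpha/\|w\|^2$, we may assume that $\alpha = \half\|w\|^2$. The first inequality in \eqref{Gap} now says that $w \in B$, so we can take $y = w$ in the second. This gives
\begin{equation*}
0 < \|w\|^2 + 2\bra{w}{u} = \|R^*u\|^2 - \|u\|^2,
\end{equation*}
which is impossible since $\|R^*\| = \|R\| \le 1$.
\end{proof}

Any point of this intersection describes the fixed points of $P_CR$.

\begin{theorem}\label{Main}
Let $d \in B \cap \overline{S(C)}$ and $z \in C$. Then
\begin{equation*}
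z = P_CRz \iff Sz \in B \iff Sz = d.
\end{equation*}
\end{theorem}
\begin{proof}
We have $z = P_CRz$ exactly when $\bra{Sz}{c - z} \le 0$ for all $c \in C$. By \eqref{Diag}, this means that $Sz \in B$. Clearly, $Sz = d$ implies that $Sz \in B$.

Conversely, let $Sz \in B$. By \eqref{Swap}, $\half\|Sz\|^2 \le -\bra{Sz}{c} = \bra{Rz}{Sc}$ for all $c \in C$. Letting $Sc \to d$, and then using $z \in C$ and $d \in B$,
\begin{equation*}
\half\|Sz\|^2 \le \bra{Rz}{d} = \bra{Sz}{d} + \bra{z}{d} \le \bra{Sz}{d} - \half\|d\|^2.
\end{equation*}
In other words, $\|Sz - d\|^2 \le 0$.
\end{proof}

In \cite{ROOTS}, the vector $d$ is specified by a variational inequality. It remains to check that this gives the same vector.

\begin{theorem}[{Simons, \cite[Lemmas 6 and 16, and Theorem 7]{ROOTS}}]\label{Simons}
Suppose that $R^m = I_X$, and let $D := B \cap Y$.
\par\noindent
{\rm(a)}\enspace There exist $d,e \in Y$ such that $d = Se \in D$ and,
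\begin{equation}\label{VI}
\hbox{for all } x \in S^{-1}D,\quad \sigma_C(Se) + \bra{Sx - Se}{e} \le \sigma_C(Sx).
\end{equation}
They can be chosen so that the inequality holds for all $x \in X$.
\par\noindent
{\rm(b)}\enspace Whenever $d,e \in Y$ satisfy $d = Se \in D$ and \eqref{VI}, and $z \in C$,
\begin{equation*}
z = P_CRz \iff z \in S^{-1}D \iff z \in S^{-1}d.
\end{equation*}
\end{theorem}
\begin{proof}
(a)\enspace Lemma~\ref{SepLem} provides $d \in B \cap \overline{S(C)}$. Since $Y$ is closed, Lemma~\ref{Alg} shows that $d \in D$ and that $d = Se$ for some $e \in Y$. Let $x \in X$. By \eqref{Swap},
\begin{equation*}
\bra{Sx}{e} = \bra{-Rx}{d} \le \sup\nolimits_{c \in C}\bra{-Rx}{Sc} = \sigma_C(Sx).
\end{equation*}
Since $Se \in B$, \eqref{Diag} gives $\sigma_C(Se) - \bra{Se}{e} \le 0$. Now add these two inequalities.

(b)\enspace Let $d,e$ be the pair just constructed, and $d',e'$ be any pair as in (b). Add \eqref{VI} for $e$, with $x = e'$, to \eqref{VI} for $e'$, with $x = e$. Since $\sigma_C$ is finite on $D$, this leaves $\bra{S(e - e')}{e - e'} \ge 0$, and so $d' = d$ by \eqref{Diag}. Also, $S^{-1}D = S^{-1}B$ because $S(X) \subset Y$. Thus (b) follows from Theorem~\ref{Main}.
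\end{proof}

\begin{remark}\label{Unique}
The point $d \in B \cap \overline{S(C)}$ in this proof was arbitrary. So, when $R^m = I_X$, the intersection consists of exactly one point, even if $P_CR$ has no fixed points.
\end{remark}

\section{Cycles of projections}\label{Cycles}
Take $X := H^m$ and $C := C_1 \times \cdots \times C_m$, and let $R$ be the cyclic shift $x \mapsto (x_m,x_1,\dots,x_{m-1})$, as in \cite[Section 2.1]{ABRW}. Since $P_C$ acts coordinatewise, the cycles are the fixed points of $P_CR$. Let $d \in B \cap \overline{S(C)}$, and define
\begin{equation*}
(v_1,\dots,v_m) := -(d_2,\dots,d_m,d_1).
\end{equation*}

\begin{theorem}\label{Geometric}
The vectors $v_1,\dots,v_m$ have sum $0$ and satisfy \eqref{GC}.
\end{theorem}
\begin{proof}
The coordinates of $Sx = (x_m - x_1, x_1 - x_2,\dots,x_{m-1} - x_m)$ always have sum $0$. Hence so do those of $d \in \overline{S(C)}$, and those of $v$. The first coordinate of the equation $Sz = d$ therefore follows from the others, which say that $z_{i+1} = z_i + v_i$ for $1 \le i \le m-1$. By Theorem~\ref{Main}, $z$ is a cycle if, and only if,
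\begin{equation*}
\hbox{for all } k = 1,\dots,m,\quad z_k = z_m - \textstyle\sum_{i=k}^{m-1}v_i \in C_k.
\end{equation*}
This gives \eqref{GC}.
\end{proof}

\begin{remark}
By the proof of Theorem~\ref{Simons}(b), $v$ is the vector used in \cite[Section 4]{ROOTS}. It is the {\em generalized gap vector} studied in \cite{ABW}.
\end{remark}

\section{Other approaches to Theorem~\ref{Simons}}\label{Other}
The three proofs in \cite{ROOTS} begin by computing the inverse $Q$ of $S|_Y$. They then produce $d$ from a minimax theorem, from Fan's inequality, or from Minty's theorem combined with Rockafellar's theorems on subdifferentials and on sums. The original proof in \cite{ABRW} also uses an explicit inverse, and finds $d$ as the zero of a maximally and strongly monotone operator. In the proof above, the existence of $d$ costs one nearest point, the one behind Theorem~\ref{Sep}, and one rescaling. The geometry conjecture needs neither Section~\ref{ALGsec} nor Theorem~\ref{Simons}.

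The closest antecedent of Lemma~\ref{SepLem} is \cite[Proposition 3.1]{ABRW}. For the cyclic shift, that result characterizes $d$ by the conditions $d \in Y$, $Qd \in \overline{C + \ker S}$ and $d \in B$, which amount to $d \in B \cap \overline{S(C)}$. It serves there as a certificate for a vector already obtained from monotone operator theory. What appears to be new here is the direct proof that the two sets meet. The use of \eqref{Diag} and of the weak compactness of $D$, and the proof of the first equivalence in Theorem~\ref{Main}, are taken from \cite[Section 3]{ROOTS}. The second equivalence and the proof of Theorem~\ref{Simons}(b) are versions of the usual monotonicity argument for uniqueness, as in \cite[Theorem 7]{ROOTS} and \cite[Theorem 6]{TOUCH}.

Bauschke and Wang, \cite{BW}, extended Simons's lemma from support functions to closed convex functions, and Simons, \cite{TOUCH}, generalized their results using the sum theorem and Minty's theorem. We do not treat those extensions. In \cite[Theorem 13]{TOUCH}, the condition $R^m = I_X$ is relaxed, but $S$ is still required to be bijective on a closed subspace containing its range. Lemma~\ref{SepLem} and Theorem~\ref{Main} need no such hypothesis. They apply, for instance, to the unilateral and bilateral shifts on $\ell^2$, for which the range of $S$ is not closed.

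\end{document}
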